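# Kirszbraun's theorem, cyclic monotonicity and extension theorems of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone operators and cyclically monotone operators can be extended, within their own class, to maximal monotone operators. Bartz, Bauschke, Borwein, Reich and Wang showed that 3-cyclically monotone operators in general cannot. We determine all extension theorems of this kind on an infinite-dimensional real Hilbert space, for classes of monotone operators defined by translation invariant homogeneous inequalities that are linear in the inner products and involve a bounded number of points. Apart from three explicit families whose maximal monotone members are affine, every such class with the extension property is given by a single two-point inequality, and its extension theorem is Kirszbraun's theorem in other coordinates. It follows that on $\ell_2$, no test on a bounded number of points, of whatever form, decides whether finite data can be interpolated by a maximal monotone operator that is $n$-cyclically monotone ($n\geq3$), or by a $\mu$-strongly monotone $L$-Lipschitz operator ($0\le\mu<L$). The proof uses bounds for Fitzpatrick functions that hold throughout a class. For every $N\ge2$, we also exhibit an $N$-cyclically monotone operator on the Euclidean plane, with $N+1$ points in its graph, that has no paramonotone extension.

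**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 47H09, 54C20, 90C25.

**Keywords:** Cyclically monotone operator, finiteness principle, Fitzpatrick function, interpolation condition, Kirszbraun's theorem, maximal monotone operator, paramonotone operator.

## 1 Introduction

Except where we say otherwise,

$$X \text{ is an infinite-dimensional real Hilbert space,} \tag{1}$$

with inner product $\langle\cdot,\cdot\rangle$. Set-valued operators on $X$ are identified with their graphs. For points $z=(x,x^*)$ and $z'$ of $X\times X$, we write

$$p(z)=\langle x,x^*\rangle,\qquad \delta(z,z')=p(z-z'),\qquad u=x+x^*,\qquad v=x-x^*. \tag{2}$$

An operator $A$ is *monotone* if $\delta\ge0$ on $A\times A$. It is *$n$-cyclically monotone* if $\sum_{i=1}^n\langle x_{i+1}-x_i,x_i^*\rangle\le0$ for all $(x_1,x_1^*),\dots,(x_n,x_n^*)$ in $A$, where $x_{n+1}=x_1$. It is *cyclically monotone* if this holds for every $n$. We shall use three classical results (see also [3]).

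**Fact 1.1** *Let $A\subset X\times X$.*

(i) (Minty [14]) *$A$ is maximal monotone if and only if, in the coordinates $(u,v)$, it is the graph of a nonexpansive mapping $T\colon X\to X$.*

(ii) (Kirszbraun [13], Valentine [19]) *A Lipschitz mapping from a subset of $X$ into $X$ extends to $X$ with the same constant.*

(iii) (Rockafellar [16]) *If $A$ is cyclically monotone, then $A\subset\partial f$ for some convex, lower semicontinuous, and proper $f$. Every such $\partial f$ is cyclically monotone and maximal monotone.*

One might hope for similar extension theorems between monotonicity and cyclic monotonicity. However, Bartz, Bauschke, Borwein, Reich and Wang [2, Example 2.16] found a maximal 3-cyclically monotone operator that is not maximal monotone. Explicit constructions of maximal $n$-cyclically monotone operators appear in [5, 8], and results of Debrunner–Flor type in [4, 6].

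A related failure occurs in the worst-case analysis of algorithms, where one needs to know which finite data can be interpolated within a class. Ryu, Taylor, Bergeling and Giselsson [17] observed that the natural two-point conditions do not suffice for monotone Lipschitz operators.

These examples leave open whether some better chosen inequalities, involving more points, would restore the extension theorem. The following definitions make the question precise.

**Definition 1.2** *A* quadratic inequality of order $N\ge2$ *is a condition on $N$ points $(x_i,x_i^*)$ of the form*

$$\sum_{i,j=1}^{N-1}\Big(\alpha_{ij}\langle x_i-x_N,x_j-x_N\rangle+\beta_{ij}\langle x_i-x_N,x_j^*-x_N^*\rangle+\gamma_{ij}\langle x_i^*-x_N^*,x_j^*-x_N^*\rangle\Big)\ge0, \tag{3}$$

*with real coefficients. A* quadratic class *consists of all monotone operators $A$ such that every inequality of a given family holds whenever the points, not necessarily distinct, lie in $A$. The family may be infinite. The class has* order $N$ *if its inequalities have order at most $N$, and* finite order *if it has order $N$ for some $N$.*

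**Definition 1.3** *A class has the* extension property *if each of its finite members is contained in a maximal monotone operator that belongs to the class.*

**Definition 1.4** *Let $\Delta$ and $\Delta'$ denote arbitrary differences of two points of an operator. The* standard classes *are the following.*

(i) $\mathcal K(c,r)$, *for $r\ge0$ and $|c|+r\le1$, is defined by $\|\Delta v-c\Delta u\|\le r\|\Delta u\|$.*

(ii) $\mathcal I(c,r)$, *for $r>0$ and $|c|+r\le1$, is defined by $\|\Delta v-c\Delta u\|=r\|\Delta u\|$.*

(iii) $\mathcal R(c,r)$ *is the subclass of $\mathcal I(c,r)$ on which $\langle\Delta u,\Delta'v\rangle=\langle\Delta'u,\Delta v\rangle$.*

(iv) $\mathcal J(c,r)$, *for $r>0$ and $c^2+r^2\le1$, is defined by $\|\Delta v-c\Delta u\|=r\|\Delta u\|$ and $\langle\Delta u,\Delta v-c\Delta u\rangle=0$.*

Distance preserving mappings of $X$ are affine. Hence the maximal monotone members of the classes (ii)–(iv) have affine graphs. The class $\mathcal K(0,1)$ consists of all monotone operators.

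Our main result, Theorem 5.1, states that *a quadratic class of finite order has the extension property if and only if it is standard*. The paper is organized as follows.

① In Section 2, we remove two degenerate cases and change coordinates so that membership in the class depends only on the mixed products $\langle\Delta x,\Delta'x^*\rangle$ (Theorem 2.4).

② Section 3 studies upper bounds for the Fitzpatrick function [12] that are valid throughout a class. Finite order forces a relation between any two such bounds (Proposition 3.3). This rules out every quasi-triangle inequality for $\delta$, unless $\delta$ vanishes identically (Theorem 3.4).

③ In Section 4, we show that a bound on the asymmetry of a maximal monotone operator makes it paramonotone (Proposition 4.1). No finite order of cyclic monotonicity guarantees a paramonotone extension, even in the plane (Example 4.2). This sharpens [2, Example 2.16].

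④ The classification is completed in Section 5.

⑤ Section 6 treats interpolation in separable spaces. We determine all quadratic classes, of finite order or not, that satisfy a finiteness principle in the sense of Whitney extension theory (see, e.g., [11]).

## 2 Reduction to bilinear classes

In this section, $\mathcal C$ is a quadratic class of order $N$ with the extension property. We call its maximal monotone members *complete*.

A *configuration* is a tuple $\mathbf z=(z_1,\dots,z_k)$ of points of $X\times X$. It is *admissible* if $\{z_1,\dots,z_k\}\in\mathcal C$. Let $V_k=\{\lambda\in\mathbb R^k\mid\sum_i\lambda_i=0\}$, and for $\lambda\in V_k$ put $x(\lambda)=\sum_i\lambda_ix_i$ and $x^*(\lambda)=\sum_i\lambda_ix_i^*$. The *Gram form* of $\mathbf z$ is the positive semidefinite form on $V_k\otimes\mathbb R^2$ given by

$$G_{\mathbf z}(\lambda\otimes\xi,\mu\otimes\eta)=\big\langle\xi_1x(\lambda)+\xi_2x^*(\lambda),\ \eta_1x(\mu)+\eta_2x^*(\mu)\big\rangle. \tag{4}$$

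By (1), every positive semidefinite form arises in this way. For a single point $w\in X\times X$, we write $g_w$ for the $2\times2$ Gram matrix of its components.

Since (3) is linear in the Gram form, we have the following.

**Proposition 2.1** *Admissibility of $\mathbf z$ depends only on $G_{\mathbf z}$. The Gram forms of the admissible configurations of length $k$ make up a closed convex cone $\mathcal G_k$. Admissibility is preserved by deleting, permuting, or repeating points. A configuration is admissible if all its subconfigurations of length at most $N$ are.*

We shall often use the following identity. If $\varphi$ is a quadratic form, $\sum_i\lambda_i=1$, and $m=\sum_i\lambda_iz_i$, then

$$\sum_i\lambda_i\varphi(z-z_i)=\varphi(z-m)+\tfrac12\sum_{i,j}\lambda_i\lambda_j\varphi(z_i-z_j). \tag{5}$$

A *supporting form* of $\mathcal C$ is a function

$$\varphi(z)=a\|u\|^2+2b\langle u,v\rangle-e\|v\|^2,\qquad e\ge0,\quad (b,e)\ne(0,0), \tag{6}$$

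such that $\varphi(w)\ge0$ whenever $\{0,w\}\in\mathcal C$. The next lemma is the familiar rigidity in the equality case of a Lipschitz or monotonicity condition.

**Lemma 2.2** *Let $\varphi$ be a supporting form, and let $z_1,\dots,z_k$ be points of a complete member $A$ with $\varphi(z_i-z_j)=0$ for all $i,j$. Then $A$ contains their convex hull.*

*Proof.* Let $m$ be a convex combination of the $z_i$, with coordinates $(u,v)$, and let $T$ correspond to $A$ as in Fact 1.1(i). By (5), $\varphi(z-m)\ge0$ for all $z\in A$. If $e>0$, then the point $z$ with coordinates $(u,Tu)$ gives $Tu=v$. If $e=0$, use the point with coordinates $(u+\varepsilon\xi,T(u+\varepsilon\xi))$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We get $b\langle\xi,Tu-v\rangle\ge0$ for all $\xi\in X$, and again $Tu=v$. ■

Convexity allows us to add admissible Gram forms. We now show that some of them can also be subtracted. This is the first use of finite order.

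**Proposition 2.3** *Suppose that $\{0,w\}\in\mathcal C$ and that $\varphi(w)=0$ for some supporting form $\varphi$. Let $\mathbf z$ be admissible, and let $\mathbf z'$ be a configuration of the same length $k$ such that*

$$G_{\mathbf z'}=G_{\mathbf z}+S\otimes g_w \tag{7}$$

*for some symmetric bilinear form $S$ on $V_k$. Then $\mathbf z'$ is admissible.*

*Proof.* By Lemma 2.2, the segment $[0,w]$ belongs to $\mathcal C$. Configurations on this segment show, after scaling, that $R\otimes g_w\in\mathcal G_n$ for every positive semidefinite form $R$ of rank one on $V_n$. By addition, this holds for every positive semidefinite $R$.

Fix $t>0$ and a positive integer $M$. For $1\le i\le k$ and $1\le\alpha\le M$, choose a point $w_{i\alpha}$ with Gram matrix $g_w$. By (1), we can arrange that the components of different $w_{i\alpha}$ are orthogonal to each other and to all components of $\mathbf z'$. Set

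$$y_{i\alpha}=z_i'+\sqrt t\,w_{i\alpha}. \tag{8}$$

Consider $n\le N$ distinct pairs of indices $(i_1,\alpha_1),\dots,(i_n,\alpha_n)$. The corresponding subconfiguration of $(y_{i\alpha})$ has Gram form

$$G_{(z_{i_1},\dots,z_{i_n})}+(S'+tI)\otimes g_w. \tag{9}$$

Here $I$ is the standard inner product on $V_n$, and $S'$ is the pullback of $S$ under $\lambda\mapsto\sum_l\lambda_le_{i_l}$, where $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. The form $S'$ depends only on $(i_1,\dots,i_n)$. We may therefore fix $t$, independently of $M$, so that every $S'+tI$ is positive semidefinite. Then (9) belongs to $\mathcal G_n$. By Proposition 2.1, the whole configuration $(y_{i\alpha})$ is admissible, so it lies in a complete member $A$.

For fixed $i$ and $\alpha\neq\beta$, the difference $y_{i\alpha}-y_{i\beta}$ has Gram matrix $2tg_w$, and so $\varphi$ vanishes on it. By Lemma 2.2, the $k$ means $M^{-1}\sum_\alpha y_{i\alpha}$ belong to $A$. Their Gram form is $G_{\mathbf z'}+(t/M)I\otimes g_w$. Letting $M\to\infty$, we obtain $G_{\mathbf z'}\in\mathcal G_k$. ■

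We call a quadratic class *bilinear* if admissibility of $\mathbf z$ depends only on the form

$$B_{\mathbf z}\colon V_k\times V_k\to\mathbb R\colon(\lambda,\mu)\mapsto\langle x(\lambda),x^*(\mu)\rangle. \tag{10}$$

By a *complex structure* we mean a linear isometry $J$ with $J^2=-\operatorname{Id}$.

**Theorem 2.4** *One of the following holds.*

(i) *$\mathcal C=\mathcal K(c,0)$ or $\mathcal C=\mathcal J(c,r)$, for suitable parameters.*

(ii) *There are $c\in\mathbb R$ and $r>0$, with $|c|+r\le1$, such that the substitution $(u,v)\mapsto\big(u,(v-cu)/r\big)$ transforms $\mathcal C$ into a bilinear quadratic class of order $N$ with the extension property.*

*Proof.* Writing $(u,v)$ for the coordinates of $w$, set

$$Z=\big\{(\langle u,v\rangle,\|v\|^2)\ \big|\ \{0,w\}\in\mathcal C,\ \|u\|=1\big\},\qquad P=\{(s,t)\in\mathbb R^2\mid t\ge s^2\}. \tag{11}$$

Singletons belong to $\mathcal C$, so complete members exist and $Z\ne\varnothing$. The set $Z$ is closed and convex, $Z\subset P$, and $t\le1$ on $Z$ by monotonicity.

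*Case 1: $Z$ is a singleton*, say $Z=\{(c,c^2+r^2)\}$ with $r\ge0$.

If $r=0$, then $\mathcal C\subset\mathcal K(c,0)$. Equality holds because $\mathcal C$ has a complete member and is translation invariant.

If $r>0$, then $\mathcal C\subset\mathcal J(c,r)$. In the coordinates $\big(u,(v-cu)/r\big)$, a complete member is a translate of the graph of a skew linear isometry, that is, of a complex structure $J$ on $X$. In the same coordinates, any finite member of $\mathcal J(c,r)$ lies, after a translation, in the graph of a linear isometry $J_0\colon D\to X$, where $\dim D<\infty$ and $\langle d,J_0d\rangle=0$ on $D$. Since $\|d+J_0d'\|=\|J_0d-d'\|$ for $d,d'\in D$, the rule

$$d+J_0d'\mapsto J_0d-d' \tag{12}$$

extends $J_0$ to a complex structure on $D+J_0D$. This finite-dimensional complex Hilbert space embeds in $(X,J)$. Hence the finite member has an admissible Gram form, and $\mathcal C=\mathcal J(c,r)$.

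*Case 2: $Z$ is not a singleton.*

Call a supporting line of $Z$ *good* if it is vertical or if $Z$ lies on or below it. Every good line has an equation $a+2bs-et=0$ for which (6) is a supporting form.

Let $\zeta_0\in Z$ lie on a good line, and let $\zeta\in Z$ and $\theta\ge0$. Apply Proposition 2.3 with $k=2$, starting from $\theta$ times the Gram form associated with $\zeta$. We obtain

$$\theta\zeta+(1-\theta)\zeta_0\in P\quad\Rightarrow\quad\theta\zeta+(1-\theta)\zeta_0\in Z. \tag{13}$$

We claim that some good line contains two points of $Z$. This is clear if $Z$ is a segment. Otherwise, take distinct points $\zeta_0,\zeta$ on the upper boundary of $Z$ whose first coordinates are interior to the projection of $Z$ onto the $s$-axis. Both lie on good lines. Moreover, $\zeta\in\operatorname{int}P$, because $Z$ has points directly below $\zeta$. By (13), the segment $[\zeta_0,\zeta]$ can be prolonged beyond $\zeta$ within $Z$. A good line through $\zeta$ must then contain $\zeta_0$, which proves the claim.

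Let $\ell$ be such a line. Applying (13) in both directions gives $\ell\cap P\subset Z$. As $Z$ is bounded, $\ell$ is not vertical. We can thus write its equation as $t-2cs+c^2=r^2$ with $r>0$. The endpoints $\big(c\pm r,(c\pm r)^2\big)$ of $\ell\cap P$ lie in $Z$, whence $|c|+r\le1$. Since $Z$ lies on or below $\ell$, we have $\mathcal C\subset\mathcal K(c,r)$.

The substitution in (ii) therefore produces a quadratic class of order $N$. By Fact 1.1(i), this class has the extension property. It contains pairs $\{0,w\}$, with $w\ne0$, for which $v=u$, and others for which $v=-u$. In the coordinates $(x,x^*)$ of the new class, these are the pairs $\{0,(x,0)\}$ and $\{0,(0,x^*)\}$. The supporting form $p$ vanishes on both.

Now let $\mathbf z$ be admissible for the new class, and let $B_{\mathbf z'}=B_{\mathbf z}$. Then $G_{\mathbf z}$ and $G_{\mathbf z'}$ differ only in their two diagonal blocks. Starting from $G_{\mathbf z}$, first add the two diagonal blocks of $G_{\mathbf z'}$, and then subtract the two of $G_{\mathbf z}$. Every intermediate form is positive semidefinite, so Proposition 2.3 applies to each of these four steps. Hence $\mathbf z'$ is admissible. ■

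## 3 Bounds for Fitzpatrick functions

In this section, $\mathcal C$ is a bilinear quadratic class of order $N$ with the extension property. Set

$$\mathcal B_k=\{B_{\mathbf z}\mid \mathbf z\text{ is admissible and has length }k\}.$$

Every real matrix $(\kappa_{ij})$ has the form $(\langle x_i,x_j^*\rangle)$: take the $x_i$ orthonormal and $x_j^*=\sum_i\kappa_{ij}x_i$. This realization is continuous in $\kappa$, so $\mathcal B_k$ is a closed convex cone.

For $i\ne j$, define $E_{ij}(\lambda,\mu)=-\lambda_i\mu_j$ on $V_k$. Writing $\delta_{ij}=\delta(z_i,z_j)$, we have

$$B_{\mathbf z}=\tfrac12\sum_{i<j}\delta_{ij}(E_{ij}+E_{ji})+(\text{an antisymmetric form}). \tag{14}$$

The antisymmetric forms are spanned by the $E_{ij}-E_{ji}$. When $k=3$, the last term of (14) is $\frac12\omega\,(E_{21}-E_{12})$, where

$$\omega=\omega(z_1,z_2,z_3)=\langle x_1-x_3,x_2^*-x_3^*\rangle-\langle x_2-x_3,x_1^*-x_3^*\rangle. \tag{15}$$

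The number $\omega$ changes sign when two of the points are interchanged.

Given a triple, we may put its first point in position $i$, its second in position $j$, and its third in all other positions. This shows that, for $a,b\in\mathbb R$,

$$aE_{12}+bE_{21}\in\mathcal B_3\quad\Rightarrow\quad aE_{ij}+bE_{ji}\in\mathcal B_k\ \text{ for all } k \text{ and all } i\ne j. \tag{16}$$

Our goal is to show that $E_{12}+E_{21}\in\mathcal B_3$ unless $\delta$ vanishes on all admissible pairs. Denote by $[\cdot,\cdot]$ the symmetric bilinear form on $X\times X$ with $[z,z]=p(z)$. The Fitzpatrick function [12] of an operator $A$ is given by $F_A(z)=p(z)-\inf_{o\in A}\delta(o,z)$.

**Definition 3.1** *A* Fitzpatrick bound *for $\mathcal C$ is a pair $(m,\sigma)$ of functions of a configuration $\mathbf z$ of fixed length. Here $m(\mathbf z)$ is a fixed affine combination of the points $z_i$, $\sigma(\mathbf z)$ is a fixed linear combination of the numbers $\delta_{ij}$, and*

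$$q(o;\mathbf z):=\delta\big(o,m(\mathbf z)\big)+\sigma(\mathbf z)\ge0\quad\text{whenever }(o,\mathbf z)\text{ is admissible.} \tag{17}$$

Equivalently, $(F_A-p)(m(\mathbf z))\le\sigma(\mathbf z)$ for every $A\in\mathcal C$ and every $\mathbf z$ in $A$.

The next proof turns $N$ configurations into arbitrarily many, any $N$ of which behave like a random permutation of the given ones. The idea is suggested by the difference between finite and infinite exchangeability; see [10].

**Lemma 3.2** *Let $(m,\sigma)$ be a Fitzpatrick bound, and suppose that the concatenation of $\mathbf z^1,\dots,\mathbf z^N$ is admissible. Set $m_a=m(\mathbf z^a)$ and $\sigma_a=\sigma(\mathbf z^a)$. Then*

$$\sum_{a=1}^N\sigma_a+\frac1{2(N-1)}\sum_{a\ne b}\delta(m_a,m_b)\ge0. \tag{18}$$

*Proof.* Let $k$ be the common length of the $\mathbf z^a$, and let $M\ge N$. Define a matrix indexed by $\{1,\dots,M\}\times\{1,\dots,k\}$ by

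$$\kappa_{(\alpha,i),(\beta,j)}=\begin{cases}\dfrac1N\displaystyle\sum_a\langle x_i^a,x_j^{a*}\rangle,&\text{if }\alpha=\beta;\\[3mm] \dfrac1{N(N-1)}\displaystyle\sum_{a\ne b}\langle x_i^a,x_j^{b*}\rangle,&\text{if }\alpha\ne\beta.\end{cases} \tag{19}$$

Realize it by a configuration with $M$ blocks $\mathbf y^1,\dots,\mathbf y^M$. The restriction of $\kappa$ to any $N$ blocks is the average, over all permutations $\tau$, of the matrices of the admissible configurations $(\mathbf z^{\tau(1)},\dots,\mathbf z^{\tau(N)})$. Thus any $N$ blocks form an admissible configuration. Since $\mathcal C$ has order $N$, so do all $M$ blocks. They therefore lie in a complete member $A$.

Let $\overline\sigma$ be the average of the $\sigma_a$, and let $\overline\delta$ be the average of $\delta(m_a,m_b)$ over $a\neq b$. By (19),

$$\sigma(\mathbf y^\alpha)=\overline\sigma\quad\text{and}\quad\delta\big(m(\mathbf y^\alpha),m(\mathbf y^\beta)\big)=\overline\delta\quad(\alpha\ne\beta).$$

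Let $\overline m=M^{-1}\sum_\alpha m(\mathbf y^\alpha)$. Since $A$ is maximal monotone, some $o\in A$ satisfies $\delta(o,\overline m)\le0$. Using (17) and (5), we get

$$0\le\frac1M\sum_\alpha q(o;\mathbf y^\alpha)=\delta(o,\overline m)+\frac{M-1}{2M}\,\overline\delta+\overline\sigma\le\frac{M-1}{2M}\,\overline\delta+\overline\sigma. \tag{20}$$

Let $M\to\infty$ and multiply by $N$. ■

For $N=2$, inequality (18) has the same shape as the inequality that characterizes the operators whose Fitzpatrick family is a singleton [1, Lemma 3.1]. We need the following consequence, which compares two different bounds.

**Proposition 3.3** *Let $(m,\sigma)$ and $(m',\sigma')$ be Fitzpatrick bounds, with associated functions $q$ and $q'$. If $(o,\mathbf z,\mathbf z')$ is admissible, then*

$$\big[m(\mathbf z)-o,\ m'(\mathbf z')-o\big]\le(N-1)\big(q(o;\mathbf z)+q'(o;\mathbf z')\big). \tag{21}$$

*Proof.* We may assume that $o=0$. For any Fitzpatrick bound with associated function $\widetilde q$, expanding $\delta(m_a,m_b)$ turns (18) into

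$$\sum_{a\ne b}[m_a,m_b]\le(N-1)\sum_a\widetilde q(0;\mathbf z^a). \tag{22}$$

By (5), the function $\widetilde q=\frac12(q+q')$ is associated with a Fitzpatrick bound on concatenated configurations. Its affine combination is $\frac12(m+m')$, and its second component is $\frac12(\sigma+\sigma')+\frac14\delta(m,m')$.

Apply (22) to this bound, with $\mathbf z^1=(\mathbf z,\mathbf 0)$, $\mathbf z^2=(\mathbf 0,\mathbf z')$, and $\mathbf z^a=(\mathbf 0,\mathbf 0)$ for $a\ge3$. The left side is $\frac12[m(\mathbf z),m'(\mathbf z')]$, and the right side is $\frac12(N-1)\big(q(0;\mathbf z)+q'(0;\mathbf z')\big)$. ■

**Theorem 3.4** *If $\delta>0$ on some admissible pair, then $E_{12}+E_{21}\in\mathcal B_3$.*

*Proof.* Let $\Lambda$ be the set of all $(a,b)$ such that the symmetric form on $V_3$ with $\delta_{13}=\delta_{23}=a$ and $\delta_{12}=b$ belongs to $\mathcal B_3$. It is a closed convex cone in $\mathbb R_+^2$. For any admissible triple, averaging the forms of $(z_1,z_2,z_3)$ and $(z_2,z_1,z_3)$ shows that $\big(\frac12(\delta_{13}+\delta_{23}),\delta_{12}\big)\in\Lambda$. In particular, $\Lambda\ne\{0\}$.

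Assume that the conclusion fails, so that $(0,1)\notin\Lambda$. Then $b/a$ attains a finite maximum $2K$ on $\Lambda\smallsetminus\{0\}$. Hence

$$\delta(y,y')\le K\big(\delta(o,y)+\delta(o,y')\big)\quad\text{for all admissible }(o,y,y'), \tag{23}$$

and there is an admissible triple with

$$\delta(o,y)=\delta(o,y')=1,\qquad\delta(y,y')=2K. \tag{24}$$

*Case 1: $K\le2$.* For points $o,y,y'$ of a complete member $A$, (5) and (23) give

$$\delta\big(o,\tfrac12(y+y')\big)=\tfrac12\delta(o,y)+\tfrac12\delta(o,y')-\tfrac14\delta(y,y')\ge0. \tag{25}$$

By maximality, $\frac12(y+y')\in A$. As $A$ is closed, it is convex.

This has two consequences. First, every $B\in\mathcal B_k$ satisfies $B(\lambda,\lambda)\ge0$ on $V_k$, because each $\lambda\in V_k$ is a multiple of a difference of probability vectors. Second, the segment joining an admissible pair with $\delta>0$ belongs to $\mathcal C$. As in the proof of Proposition 2.3, it follows that $\mathcal B_k$ contains all symmetric positive semidefinite forms.

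Now take $k=2N$ and $\varepsilon\in\{-1,1\}^{k}\cap V_k$, and consider

$$B(\lambda,\mu)=\lambda\cdot\mu-\tfrac1N(\varepsilon\cdot\lambda)(\varepsilon\cdot\mu). \tag{26}$$

By the Cauchy–Schwarz inequality, $B$ is positive semidefinite on the vectors supported on any given $N$ indices. Hence $B\in\mathcal B_k$. But $B(\varepsilon,\varepsilon)=-2N<0$, a contradiction.

*Case 2: $K>2$.* We read (23) as a Fitzpatrick bound in two ways, according to which point plays the role of $o$ in (17). The functions

$$q_1(o;y,y')=\tfrac12\delta(o,y)+\tfrac12\delta(o,y')-\tfrac1{2K}\delta(y,y'),$$

$$q_2(o;h,w)=\frac{K\delta(o,h)+K\delta(h,w)-\delta(o,w)}{K-1}$$

are nonnegative on admissible triples. By (5), both have the form (17), with affine combinations

$$m=\tfrac12(y+y')\qquad\text{and}\qquad\frac{Kh-w}{K-1},$$

respectively. Apply Proposition 3.3 to them with $h=o$. Since $q_2(o;o,w)=\delta(o,w)$, we obtain

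$$-\frac{[m-o,w-o]}{K-1}\le(N-1)\big(q_1(o;y,y')+\delta(o,w)\big) \tag{27}$$

for all admissible $(w,o,y,y')$. With $s=1/\big(2(N-1)(K-1)\big)$, this says that

$$q_3(w;o,y,y'):=\delta\big(w,\ o-s(m-o)\big)+q_1(o;y,y')-s^2\delta(m,o)\ge0. \tag{28}$$

By (5), the last two terms are a linear combination of the values of $\delta$ on pairs from $(o,y,y')$. Thus (28) is a third Fitzpatrick bound, with affine combination $o-s(m-o)$.

For the triple in (24), we have $q_1(o;y,y')=0$ and $q_3(o;o,y,y')=0$. Proposition 3.3, applied to $q_1$ and $q_3$, gives

$$-s\,\delta(m,o)=\big[m-o,\,-s(m-o)\big]\le0. \tag{29}$$

However, (5) and (24) give $\delta(m,o)=1-K/2<0$. This contradiction completes the proof. ■

## 4 Paramonotonicity and cyclic monotonicity

A monotone operator $A$ is *paramonotone* if $(x_2,x_1^*)\in A$ whenever $z_1,z_2\in A$ and $\delta(z_1,z_2)=0$. Maximal monotone operators that are 3-cyclically monotone are known to be paramonotone; see [3, Chapter 22].

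In the notation of (15), 3-cyclic monotonicity means that $|\omega|\le\delta_{12}+\delta_{13}+\delta_{23}$ on all triples. We show that an arbitrary constant in this inequality is enough. The proof uses von Neumann's amplification by majority vote [20]. In Proposition 4.1 and Example 4.2, $X$ may be finite-dimensional.

**Proposition 4.1** *Let $A$ be maximal monotone, and suppose that for some $K\ge1$,*

$$|\omega(z_1,z_2,z_3)|\le K(\delta_{12}+\delta_{13}+\delta_{23})\quad\text{for all }z_1,z_2,z_3\in A. \tag{30}$$

*Then $A$ is paramonotone.*

*Proof.* For $z_1,z_2\in A$ with $\delta_{12}=0$, set

$$z(s,t)=\big((1-s)x_1+sx_2,\ (1-t)x_1^*+tx_2^*\big).$$

Let $U$ be the set of all $(s,t)\in[0,1]^2$ such that $z(s,t)\in A$ for every such pair. Then $U$ is closed and contains $(0,0)$ and $(1,1)$. We must show that $(1,0)\in U$.

Let $\gamma=1/(2K)$. For every $z_3\in A$, expansion gives

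$$\delta\big(z(\tfrac12+\gamma,\tfrac12-\gamma),z_3\big)=\tfrac12(\delta_{13}+\delta_{23})-\gamma\,\omega(z_1,z_2,z_3)\ge0. \tag{31}$$

By maximality, $(\frac12+\gamma,\frac12-\gamma)\in U$.

For a fixed pair $z_1,z_2$, the function $\delta$ vanishes between any two of the points $z(s,t)$. Consequently, if $(s,t)$, $(s_1,t_1)$, and $(s_2,t_2)$ belong to $U$, then

$$\big((1-s)s_1+ss_2,\ (1-t)t_1+tt_2\big)\in U. \tag{32}$$

Let $(s,t)\in U$. Combining $(s,t)$ with $(0,0)$ and with $(1,1)$ in (32), we find that $(s^2,t^2)$ and $(2s-s^2,2t-t^2)$ belong to $U$. Combining these two points, we find that $(\psi(s),\psi(t))\in U$, where $\psi(s)=3s^2-2s^3$.

The iterates of $\psi$ converge to $1$ on $\left]\frac12,1\right]$ and to $0$ on $\left[0,\frac12\right[$. Starting from $(\frac12+\gamma,\frac12-\gamma)$, we conclude that $(1,0)\in U$. ■

**Example 4.2 (parabola)** Let $N\ge2$. Define $A_N=\{(x_j,x_j^*)\mid 0\le j\le N\}\subset\mathbb R^2\times\mathbb R^2$ by

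$$x_j=(j,j^2),\qquad x_0^*=(0,0),\qquad x_j^*=(2j-1,-1)\ \ (0<j<N),\qquad x_N^*=(2N-2,-1). \tag{33}$$

Then every proper subset of $A_N$ is cyclically monotone, so $A_N$ is $N$-cyclically monotone. Yet $A_N$ has no paramonotone extension in any Hilbert space containing $\mathbb R^2$. In particular, no maximal monotone extension of $A_N$ satisfies (30), whatever the value of $K$.

*Proof.* Give the arc $j\to l$, where $l\ne j$, the weight $\langle x_l-x_j,x_j^*\rangle$.

- Arcs leaving $0$ have weight $0$.
- For $0<j<N$, the weight is $-(l-j)(l-j+1)$. It is $0$ if $l=j-1$, and at most $-2$ otherwise.
- For $j=N$, the weight is $(N-l)(l-N+2)$. It is $1$ if $l=N-1$, and at most $0$ otherwise.

A simple cycle of positive weight must therefore contain the path $N\to N-1\to\dots\to0$, which visits all $N+1$ points. Every cycle decomposes into simple cycles, so the first assertion follows.

Suppose that $A\supset A_N$ is paramonotone. We have $(x_0,0)\in A$. If $0<j<N$ and $(x_{j-1},0)\in A$, then $\langle x_j-x_{j-1},x_j^*-0\rangle=0$, and so $(x_j,0)\in A$. By induction, $(x_{N-1},0)\in A$. But $\langle x_N-x_{N-1},x_N^*-0\rangle=-1$, contradicting monotonicity. The last assertion follows from Proposition 4.1. ■

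**Remark 4.3** For $N\ge3$, no maximal $N$-cyclically monotone extension of $A_N$ is maximal monotone. The number of points in $A_N$ is the least possible: an $N$-cyclically monotone operator with at most $N$ points is cyclically monotone, and Fact 1.1(iii) applies to it.

We return to assumption (1).

**Theorem 4.4** *A bilinear quadratic class $\mathcal C$ of finite order with the extension property is one of $\mathcal K(0,1)$, $\mathcal I(0,1)$, and $\mathcal R(0,1)$.*

*Proof.* Let $\mathcal C$ have order $N$. If $\mathcal B_3$ contains a nonzero antisymmetric form, then by (16) each $\mathcal B_k$ contains all antisymmetric forms.

Suppose first that $\delta=0$ on all admissible pairs. Then either every $\mathcal B_k$ is the space of antisymmetric forms, or $\mathcal B_3=\{0\}$. In the first case, $\mathcal C=\mathcal I(0,1)$. In the second case, $\mathcal B_k=\{0\}$ for all $k$, because $B_{\mathbf z}$ is determined by the forms of the triples in $\mathbf z$. Then $\mathcal C=\mathcal R(0,1)$.

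Now suppose that $\delta>0$ on some admissible pair. By Theorem 3.4, $E_{12}+E_{21}\in\mathcal B_3$. If $\mathcal B_3$ also contains a nonzero antisymmetric form, then (14) and (16) show that every monotone configuration is admissible. Thus $\mathcal C=\mathcal K(0,1)$.

Assume that $\mathcal B_3$ contains no such form. Then $\delta_{12}+\delta_{13}+\delta_{23}$ is positive on $\mathcal B_3\smallsetminus\{0\}$. Since $\mathcal B_3$ is a closed cone in a finite-dimensional space, (30) holds throughout $\mathcal C$ for some $K$. By Proposition 4.1, every complete member is paramonotone.

Take a triple with form $E_{12}+E_{21}$ and with $z_3=0$, and place it in a complete member. Since $\delta_{13}=\delta_{23}=0$, this member also contains $(x_1,0)$ and $(0,x_2^*)$. The triple $\big((x_1,0),(0,x_2^*),0\big)$ has form $E_{12}$. By (16), $E_{ij}\in\mathcal B_k$ for all $i\ne j$.

Let $\mathbf z$ be a cyclically monotone configuration, and take $f$ as in Fact 1.1(iii). Then

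$$B_{\mathbf z}=\sum_{i\ne j}\big(f(x_i)+f^*(x_j^*)-\langle x_i,x_j^*\rangle\big)E_{ij}. \tag{34}$$

The coefficients are nonnegative by the Fenchel–Young inequality, so $\mathbf z$ is admissible. Since $\mathcal C$ has order $N$, it contains a copy of the operator $A_N$ of Example 4.2. This copy lies in no complete member, which contradicts the extension property. ■

For inequalities in the mixed products that are satisfied by all subdifferentials, two dimensions suffice.

**Corollary 4.5** *Let $X$ be any real Hilbert space of dimension at least $2$. Let $\mathcal C$ be a quadratic class of finite order whose defining inequalities (3) all have $\alpha_{ij}=\gamma_{ij}=0$. If $\mathcal C$ contains all cyclically monotone operators and has the extension property, then it contains all monotone operators.*

*Proof.* Write a defining inequality as $\ell(B_{\mathbf z})\ge0$, with $\ell$ linear. Suppose that $\ell(E_{ij}-E_{ji})\ne0$ for some $i,j$. The substitution used for (16) then yields a three-point inequality in which $\omega$ has a nonzero coefficient. As $\omega$ is alternating, (30) holds throughout $\mathcal C$. This contradicts Example 4.2, since $A_N\in\mathcal C$ for large $N$. Hence $\ell$ vanishes on antisymmetric forms.

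For a unit vector $e$, the triple $\big((e,0),(0,-e),0\big)$ is cyclically monotone and has form $E_{12}$. Therefore $\ell(E_{ij})\ge0$ for all $i\neq j$. By (14), the inequality holds on every monotone configuration. ■

## 5 The classification

**Theorem 5.1** *Let $X$ be an infinite-dimensional real Hilbert space, and let $\mathcal C$ be a quadratic class of finite order.*

(i) *$\mathcal C$ has the extension property if and only if it is one of the standard classes of Definition 1.4.*

(ii) *Every maximal member of $\mathcal C$ is maximal monotone if and only if $\mathcal C$ is one of the classes $\mathcal K(c,r)$ and $\mathcal R(c,r)$.*

*Proof.* (i) "$\Rightarrow$": Combine Theorems 2.4 and 4.4, and undo the substitution.

"$\Leftarrow$": For $\mathcal K(c,r)$, apply Fact 1.1(ii) to the mapping $u\mapsto v-cu$, and then use Fact 1.1(i).

For the other classes, the substitution of Theorem 2.4(ii) reduces us to $(c,r)=(0,1)$. A finite member of $\mathcal I(0,1)$ is a distance preserving mapping $u\mapsto v$ on a finite set, and it extends to an isometry of $X$. A finite member of $\mathcal J(0,1)$ lies, by (12), in a translate of the graph of a complex structure on a finite-dimensional subspace. We add any complex structure on the orthogonal complement.

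Finally, let $A\in\mathcal R(0,1)$ and $(x_0,x_0^*)\in A$, and let $Y$ be the closed linear span of $\operatorname{dom}A-x_0$. Then $A\subset(x_0+Y)\times(x_0^*+Y^\perp)$, which is a maximal monotone member of $\mathcal R(0,1)$.

(ii) By Zorn's Lemma, the property in question means that every member, finite or not, lies in a maximal monotone member. It therefore implies the extension property. The arguments just given for $\mathcal K(c,r)$ and $\mathcal R(c,r)$ did not use finiteness.

It remains to exclude $\mathcal I(0,1)$ and $\mathcal J(0,1)$. We work in the coordinates $(u,v)$. Let $e$ be a unit vector and $Y=\{e\}^\perp$. A linear isometry from $Y$ onto $X$ has no injective extension to $X$. A complex structure on $Y$ has no extension to a complex structure $J$ on $X$, since $Je$ would be a unit vector orthogonal to both $Y$ and $e$. ■

**Corollary 5.2** *Let $\mathcal C$ be a quadratic class of finite order with the extension property. Suppose that $\mathcal C$ contains three different multiples of the identity, or a maximal monotone operator whose graph is not affine. Then there are $\mu,\beta\ge0$, with $\mu\beta<1$, such that $\mathcal C$ is defined by*

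$$\langle\Delta x^*-\mu\Delta x,\ \Delta x-\beta\Delta x^*\rangle\ge0. \tag{35}$$

*Proof.* Either hypothesis excludes every standard class except $\mathcal K(c,r)$ with $r>0$. We have

$$r^2\|u\|^2-\|v-cu\|^2=\big\langle(c+r)u-v,\ v-(c-r)u\big\rangle.$$

Substituting (2) yields (35), with $\mu=\dfrac{1-c-r}{1+c+r}$ and $\beta=\dfrac{1+c-r}{1-c+r}$. ■

## 6 Interpolation conditions

Let $\mathcal D$ be a quadratic class, not necessarily of finite order. A finite set or a configuration is *$\mathcal D$-interpolable* if it lies in a maximal monotone member of $\mathcal D$. We say that $\mathcal D$ satisfies a *finiteness principle* if, for some $N\ge2$, a finite set is $\mathcal D$-interpolable whenever all its subsets with at most $N$ points are. If there is no such principle, then no family of conditions on a bounded number of points, quadratic or otherwise, characterizes the interpolable sets.

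**Theorem 6.1** *Suppose that $X$ is separable and infinite-dimensional. Let $\mathcal D$ be a quadratic class with at least one maximal monotone member. Then $\mathcal D$ satisfies a finiteness principle if and only if it has the same maximal monotone members as some standard class.*

*Proof.* "$\Leftarrow$": Standard classes have finite order and, by Theorem 5.1, the extension property.

"$\Rightarrow$": The maximal monotone members of $\mathcal D$ are preserved by translations, by positive dilations of the graph, and by orthogonal conjugation. They are also preserved by Cartesian products, once $X\oplus X$ is identified with $X$. Hence interpolability of a configuration depends only on its Gram form, and the interpolable Gram forms of length $k$ make up a convex cone.

We show that this cone is closed. Call $\mathbf z$ *almost interpolable* if $G_{\mathbf z}$ belongs to its closure. Take such a $\mathbf z$, and take $u\in X$. Let $Y$ be a finite-dimensional subspace, of dimension at least $2k$, that contains $u$ and all components of $\mathbf z$. By continuity of the square root of a Gram matrix, there are interpolable configurations $\mathbf z^n\to\mathbf z$ with components in $Y$.

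Let $T_n$ be the nonexpansive mapping associated with a maximal monotone member of $\mathcal D$ containing $\mathbf z^n$. The sequence $(T_nu)$ is bounded. After conjugation by orthogonal mappings that fix $Y$ pointwise, it lies in $Y\oplus\mathbb Re$ for one fixed vector $e$. It thus has a cluster point $v$. Adjoining to $\mathbf z$ the point with coordinates $(u,v)$ gives another almost interpolable configuration.

Repeat this step along a dense sequence of points $u$, and take the closure of the resulting set. We obtain the graph of a nonexpansive mapping defined on $X$. By continuity, it satisfies every inequality defining $\mathcal D$. By Fact 1.1(i), $\mathbf z$ is interpolable, so the cone is closed.

Let $N$ be as in the finiteness principle. Let $\mathcal C$ consist of the operators all of whose configurations of length $N$ are $\mathcal D$-interpolable. A closed convex cone is an intersection of homogeneous half-spaces, so $\mathcal C$ is a quadratic class of order $N$. It contains the maximal monotone members of $\mathcal D$. By the finiteness principle, its finite members are $\mathcal D$-interpolable. Hence $\mathcal C\subset\mathcal D$, and $\mathcal C$ has the extension property. By Theorem 5.1, $\mathcal C$ is standard. ■

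**Example 6.2** On $X=\ell_2$, none of the following classes satisfies a finiteness principle.

(i) The $n$-cyclically monotone operators, for $n\ge3$.

(ii) The angle-bounded operators of Brézis and Browder [7] with a given constant $a\ge1$, defined by $\langle x_3-x_2,x_1^*-x_3^*\rangle\le a\,\delta(z_1,z_2)$.

(iii) The $\mu_0$-strongly monotone and $L$-Lipschitz operators, for $0\le\mu_0<L$.

(iv) The $\mu_0$-strongly monotone and $(1/L)$-cocoercive operators, for $0<\mu_0<L$.

*Proof.* Each class contains an interval of multiples of the identity. If it satisfied a finiteness principle, then by Theorem 6.1 and Corollary 5.2 its maximal monotone members would be those satisfying (35), for some $\mu$ and $\beta$. The operator $t\operatorname{Id}$ satisfies (35) exactly when $t\ge\mu$ and $\beta t\le1$. Let $J$ be a complex structure on $X$.

In (i) and (ii), every $t\ge0$ occurs, so $\mu=\beta=0$. Then $J$ satisfies (35). But $J$ is neither 3-cyclically monotone nor angle-bounded.

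In (iii) and (iv), we get $\mu=\mu_0$ and $\beta=1/L$. For small $\varepsilon>0$, the operator $\mu_0\operatorname{Id}+\varepsilon J$ belongs to the class. For this operator, the left side of (35) equals $-\varepsilon^2\|\Delta x\|^2/L$, which is negative when $\Delta x\ne0$. ■

**Remark 6.3** We close with the limits of the classification.

(i) Finite order cannot be omitted from Theorem 5.1, as Fact 1.1(iii) shows. Interpolation conditions that use function values [18] or semidefinite constraints of unbounded size [9] are likewise outside its scope.

(ii) Conditions that are not homogeneous, such as the Hölder conditions in [15], are not covered by Definition 1.2.

(iii) In a fixed finite dimension, we have proved only Proposition 4.1, Example 4.2, and Corollary 4.5. The constructions in Proposition 2.3 and Lemma 3.2 require arbitrarily many dimensions.
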